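# One Corrector Step versus Exact Recentering in the Predictor-Corrector Algorithm for Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare the Mizuno-Todd-Ye algorithm, one linear program at a time, with the ideal method that returns exactly to the central path after every predictor step. Suppose that the ideal method reduces the duality gap by the factor $e^{-L}$ in $N^*$ iterations. For neighborhood radii $\beta\le 1/4$, we show that the large-step algorithm of Ye, Tapia and Zhang needs $O(N^*+\sqrt{N^*L})$ iterations, with a constant independent of the data and the dimension. The ratio $\sqrt L$ is attained: on a nondegenerate program with $O(\sqrt L)$ variables and a straight central path, the algorithm can need $\Omega(\sqrt L)$ iterations. We then shorten some of the predictor steps by an explicit formula. The resulting algorithm still uses one corrector, keeps the $O(\sqrt nL)$ bound and Q-quadratic convergence, and needs only $O(N^*+\log L)$ iterations.

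**Key words:** Linear programming, predictor-corrector algorithm, step length, central path, quadratic convergence

**Abbreviated title:** One corrector versus exact recentering

## 1. Introduction

We study the pair of linear programs

$$\text{(LP)}\quad \min\ c^Tx\quad \text{s.t. } Ax=b,\ x\ge 0,$$

$$\text{(LD)}\quad \max\ b^Ty\quad \text{s.t. } A^Ty+s=c,\ s\ge 0,$$

where $A\in\mathbf R^{m\times n}$ has rank $m$ and both programs are strictly feasible. The task is to reduce the duality gap by the factor $e^{-L}$, where $L\ge2$.

The algorithm of Mizuno, Todd and Ye [7] alternates a predictor step with a single Newton step toward the central path. Ye, Tapia and Zhang [13] proved that taking the largest predictor step, or a closed-form substitute for it, gives superlinear convergence when the iterates converge, at no cost to the $O(\sqrt nL)$ bound. Unconditional quadratic convergence followed in [6] and [12]. It is customary to picture this algorithm as moving along a tangent of the central path and then returning to the path. We ask whether the picture gives the right iteration count. Is one corrector as good as exact recentering? If it is not, is the largest step the right step?

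The closest earlier results concern the curvature integral $I$ of Sonnevend, Stoer and Zhao [10]. Zhao and Stoer [14] bound the number of predictor-corrector iterations by $O(I+L)$. In terms of the iteration count $N^*$ under exact recentering, this gives $O(N^*+L)$, and the term $L$ hides all superlinear behavior. Monteiro and Tsuchiya determine the count in the limit of a vanishing neighborhood [9]. They also prove the bound $O(n^2\log L+n^{3.5}\log(\bar\chi_A^*+n))$, where $\bar\chi^*_A$ is a condition number [8]. The methods analyzed in [1] and [3] compete with arbitrary polygonal paths near the central path, which is a stronger benchmark than ours, but they use different search directions.

We answer both questions in the negative. For the large-step algorithm, the worst-case ratio of the iteration count to $N^*$, over all dimensions, is $\Theta(\sqrt L)$. A shorter step gives $O(N^*+\log L)$ iterations on every program and preserves both guarantees mentioned above. On our examples the shorter step therefore reduces the count from order $\sqrt L$ to $O(\log L)$.

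## 2. The Predictor-Corrector Algorithm

Products, quotients and functions of vectors are taken componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. For a strictly feasible $(x,s)$ put $\mu=x^Ts/n$ and $r=xs/\mu-e$. Let $\mathcal N(\alpha)$ be the set of such points with $\|r\|\le\alpha$. Fix $0<\beta\le1/4$. The search directions solve

$$s\,d_x+x\,d_s=\gamma\mu e-xs,\qquad Ad_x=0,\qquad A^Td_y+d_s=0. \tag{1}$$

At $(x^k,s^k)\in\mathcal N(\beta)$ the predictor uses $\gamma=0$. Put $\delta=d_xd_s/\mu$. If $\delta=0$, the full step gives an optimal solution and we stop. Otherwise a step $\theta\in(0,1)$ leads to a point $(\hat x,\hat s)$ with

$$\hat\mu=(1-\theta)\mu,\qquad \hat r=r+\eta\frac{\delta}{\|\delta\|},\qquad \eta:=\frac{\theta^2\|\delta\|}{1-\theta}. \tag{2}$$

We call the step *admissible* if the predictor segment lies in $\mathcal N(2\beta)$. Every step with $\eta\le\beta$ is admissible, and every admissible step has $\eta\le3\beta$. The corrector is the full step from $(\hat x,\hat s)$ with $\gamma=1$. It preserves $\hat\mu$ and gives $(x^{k+1},s^{k+1})\in\mathcal N(\beta)$ [7].

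Fix $0<\omega\le\beta$. By a *large-step algorithm* we mean any choice of admissible steps with $\eta^k\ge\omega$ for all $k$. Both rules of [13] qualify: the largest step has $\eta\ge\beta$, and the closed-form step has $\eta=\beta$. We write $N$ for the first $k$ with $\mu^k\le e^{-L}\mu^0$.

The *ideal method* starts at the central point with parameter $\mu^0$. It takes the largest admissible step, for which $\eta=2\beta$, and replaces the corrector by a move to the central point with parameter $\hat\mu$. Its iteration count is $N^*$.

Unless stated otherwise, the constants $C$ and those implied by $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\beta$ and $\omega$.

We measure time by $t=\log(\mu^0/\mu)$. By (2), a predictor step advances $t$ by

$$\Delta=F(\|\delta\|/\eta),\qquad F(z):=2\operatorname{arcsinh}\frac1{2\sqrt z},\qquad F(0):=\infty. \tag{3}$$

The following properties are elementary:

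$$F'(z)=\frac{-1}{z\sqrt{1+4z}},\qquad \log\frac1z\le F(z)\le \frac1{\sqrt z},\qquad F(az)\ge \frac{F(z)}{\sqrt a}\quad(a\ge1). \tag{4}$$

Moreover, for $z\le1$, $F(z)$ is within constant factors of $1+\log(1/z)$.

Let $(\bar x(t),\bar s(t))$ be the central point at time $t$. Its derivative $(\bar x',\bar s')$ is the predictor direction there. Put $\pi=-\bar x'/\bar x$, so that $-\bar s'/\bar s=e-\pi$, and define

$$\kappa(t)=\|\pi(e-\pi)\|,\qquad H(t)=F(\kappa(t)).$$

Thus $\kappa$ is the value of $\|\delta\|$ on the path, and $I=\int_0^L\sqrt\kappa\,dt$. Our first lemma restates a differential inequality familiar from the work on this integral [9], [10], [14].

**Lemma 1.** Either $H\equiv\infty$, or $H$ is finite and $|H'|\le1$.

**Proof.** The vectors $p=(\bar x''+\bar x')/\bar x$ and $q=(\bar s''+\bar s')/\bar s$ are orthogonal. Differentiating $\bar x\bar s=\mu e$ twice gives $p+q=-2\pi(e-\pi)$. Also $\pi'=-p-\pi(e-\pi)=(q-p)/2$, so $\|\pi'\|=\kappa$. Since $(e-2\pi)^2=e-4\pi(e-\pi)$,

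$$\|(\pi(e-\pi))'\|=\|(e-2\pi)\pi'\|\le\kappa\sqrt{1+4\kappa}.$$

Hence $\kappa$ vanishes everywhere or nowhere, and (4) finishes the proof. ∎

Put $h=\min\{H,L\}$, a 1-Lipschitz function, and $\Phi=\int_0^Ldt/h(t)$. By (4), $I\le\Phi$. Let $0=T_0<\dots<T_{N^*}=L$ be the times visited by the ideal method, with the last one lowered to $L$.

**Lemma 2.** We have $h(t)\ge T_{j+1}-t$ on $[T_j,T_{j+1}]$, and $\Phi=O(N^*+\log L)$.

**Proof.** This is clear if $H\equiv\infty$. Otherwise write $a_j=h(T_j)$. Since $2\beta\le1/2$,

$$T_{j+1}-T_j\le\min\{F(2\kappa(T_j)),L\}\le a_j.$$

For $t\in[T_j,T_{j+1}]$ and $z=T_{j+1}-t$, Lemma 1 now gives $h(t)\ge z$ and $h(t)\ge a_{j+1}-z$. It also gives $a_{j+1}\le2a_j$. Hence $h(t)\ge(z+a_{j+1})/3$, and

$$\int_{T_j}^{T_{j+1}}\frac{dt}h\le3\log\frac{a_j+a_{j+1}}{a_{j+1}}\le3\log\frac{3a_j}{a_{j+1}}.$$

Summing gives $\Phi\le3N^*\log3+3\log(a_0/a_{N^*})$. With $\kappa=\kappa(T_j)$, Lemma 1 and (4) give

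$$H(T_{j+1})\ge F(\kappa)-F(2\kappa)\ge\frac{\log2}{\sqrt{1+8\kappa}}\ge\frac15\min\{1,H(T_j)\}.$$

Therefore $a_0/a_{N^*}\le5^{N^*}L$. ∎

Next we measure the distance from a point to the central point with the same $\mu$. Put

$$f=x/\bar x-e,\qquad g=s/\bar s-e,\qquad \rho=(\|f\|^2+\|g\|^2)^{1/2},\qquad G=\frac{e+f}{e+g}.$$

**Lemma 3.** If $\|r\|\le1/2$, then

$$\|r\|/1.3\le\rho\le1.3\|r\|,\qquad \|f\|,\|g\|\le1.083\|r\|,\qquad 1-\rho\le G_i\le\frac1{1-\rho}.$$

If $\|r\|\le1/4$, then $\rho\le0.28$. The same statements hold if $r$ and $(\bar x,\bar s)$ are defined using any $\mu>0$ in place of $x^Ts/n$.

**Proof.** We have $f^Tg=0$ and $r=f+g+fg$. The positive entries of $fg$ sum to at most $\|f\|\|g\|/2$, and so do the absolute values of its negative entries. Thus

$$\bigl|\rho-\|r\|\bigr|\le\|fg\|\le\|f\|\|g\|/\sqrt2\le\rho^2/\sqrt8. \tag{5}$$

The strictly feasible point with $xs=\mu(e+\tau r)$ is unique and depends continuously on $\tau\in[0,1]$ [5]. At $\tau=0$ it has $\rho=0$. So $\rho$ is at most the smaller root of $z-z^2/\sqrt8=\|r\|$, that is,

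$$\rho\le\sqrt2\Bigl(1-\sqrt{1-\sqrt2\|r\|}\Bigr).$$

Together with (5), this proves the assertions about $\rho$.

By the Cauchy-Schwarz inequality, $\rho\ge\|f\|\sqrt{1-\|f\|^2/2}+\|f\|\|g\|/\sqrt2$. Hence (5) gives $\|f\|\sqrt{1-\|f\|^2/2}\le\|r\|$. As $\|f\|\le0.65$, this forces $\|f\|^2\le1-1/\sqrt2$, and then $\|f\|\le1.083\|r\|$. Finally,

$$|G_i-1|\le\frac{\|f-g\|}{1-\rho}=\frac{\rho}{1-\rho}.$$

Interchanging $f$ and $g$ gives the remaining bounds. ∎

The next lemma is the main estimate. Near the optimal set, the contraction of the error in the large variables goes back to Gonzaga and Tapia [4] and Bonnans and Gonzaga [2]. We need it along the whole path, with constants independent of the data.

**Lemma 4.** Let $(x,s)\in\mathcal N(\beta)$ be a point at time $t$. Then

$$\|\delta\|=O(\kappa(t)+\rho). \tag{6}$$

Suppose that an admissible step leads to time $t^+$, and that

$$Y:=\max_{[t,t^+]}\kappa+\int_t^{t^+}\kappa\le\frac15.$$

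Then the corrected point satisfies

$$\rho^+\le1.95\,\|\hat r\|\,(\rho+CY). \tag{7}$$

**Proof.** Feasibility will enter only through the identity $(x-\tilde x)^T(s-\tilde s)=0$ for two solutions of the equality constraints. This identity, the first equation of (1), and $\rho$ are unchanged if the names $x_i$ and $s_i$ are exchanged for some indices $i$. We may therefore assume that $\pi(t)\le e/2$. Then $\|\pi\|\le2\kappa$ and $\|\pi\|_\infty\le\sqrt\kappa$ at time $t$.

Let $\xi=-d_x/x$ for the predictor. Then $s+d_s=s\xi$ and $\delta=(e+r)\xi(e-\xi)$. Comparing $(x+d_x,s+d_s)$ with $(\bar x+\bar x',\bar s+\bar s')$ shows that

$$p=(e+f)(e-\xi)-(e-\pi),\qquad q=(e+g)\xi-\pi$$

are orthogonal. Moreover,

$$p+Gq=f+(e-G)\pi,\qquad \|e-G\|\le\rho/0.72\le1.4\rho.$$

The entries of $1/G$ lie in $[0.72,1/0.72]$, so $\|e-a/G\|_\infty\le0.32$ for a suitable scalar $a$. Since $p^Tq=0$,

$$|p^T(Gq)|=|p^T((e-a/G)Gq)|\le0.32\|p\|\|Gq\|.$$

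It follows that $\|p+Gq\|^2\ge(1-0.32^2)\max\{\|p\|^2,\|Gq\|^2\}$. Consequently

$$\|p\|,\ \|Gq\|\le1.06\,\rho\,(1+1.4\|\pi\|_\infty). \tag{8}$$

Thus $\xi-\pi=(q-g\pi)/(e+g)$ has norm $O(\rho(1+\sqrt\kappa))$. Then

$$\xi(e-\xi)-\pi(e-\pi)=(\xi-\pi)(e-\xi-\pi)$$

has norm $O(\rho(1+\kappa))$, which proves (6).

Now let $Y\le1/5$. No $\pi_i$ can equal $1/2$ on $[t,t^+]$, so $\|\pi\|\le2\kappa$ throughout that interval. Hence $\bar x(t)/\bar x(t^+)=\exp\int_t^{t^+}\pi$ is within $O(Y)$ of $e$. Also

$$\hat x/\bar x(t)-e=(1-\theta)f+\theta(p-\pi).$$

By (8), the error $\hat f=\hat x/\bar x(t^+)-e$ satisfies

$$\|\hat f\|\le1.06\rho+O(Y). \tag{9}$$

The corrector equation reads $(e+\hat g)f^++(e+\hat f)g^+=\hat f\hat g$, or equivalently

$$\hat G^{-1/2}f^++\hat G^{1/2}g^+=\hat f\hat g/\sqrt{e+\hat r}.$$

The two terms on the left are orthogonal. Lemma 3 and (5) give $\sqrt{0.35}\,\rho^+\le\|\hat f\|\|\hat g\|$, and so

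$$\rho^+\le1.831\,\|\hat r\|\,\|\hat f\|. \tag{10}$$

Combining (9) and (10) proves (7). ∎

## 3. Iteration Bounds

By (6), the predictor is limited by two things: the curvature and the centering error. By (7), a step to the boundary of $\mathcal N(2\beta)$ guarantees only a constant-factor reduction of that error. A shorter step makes $\|\hat r\|$ small and reduces the error superlinearly. This suggests the following rule.

**Algorithm (Restrained predictor-corrector)**

Use the iteration of Section 2 with

$$\theta^k=\frac2{1+\sqrt{1+4\tilde\delta^k/\beta}},\qquad \tilde\delta^k=\begin{cases}\|\delta^k\|^{1/2}&\text{if }\sqrt{\mu^k/\mu^0}<\|\delta^k\|<1,\\ \|\delta^k\|&\text{otherwise.}\end{cases}$$

In the first case $\eta^k=\beta\|\delta^k\|^{1/2}$. In the second case $\eta^k=\beta$, which is the closed-form step of [13]. Both steps are admissible.

**Theorem 1.** Let $0<\beta\le1/4$, $L\ge2$ and $(x^0,s^0)\in\mathcal N(\beta)$.

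(i) Every large-step algorithm has $N=O(N^*+\sqrt{N^*L})$.

For the restrained algorithm,

(ii) $N=O(N^*+\log L)$;

(iii) $N=O(\sqrt nL)$;

(iv) either an optimal solution is reached in finitely many iterations, or $\mu^k\to0$ Q-quadratically.

**Proof.** Let $t_k$ be the time of the $k$th iterate, and put

$$\Delta_k=t_{k+1}-t_k,\qquad h_k=h(t_k),\qquad d_k=\log(1/\rho^k)\in[1,\infty],\qquad \phi_k=\int_{t_k}^{t_{k+1}}\frac{dt}h.$$

For either kind of algorithm, (3) and the properties of $F$ give $\Delta_k=\Omega(F(\|\delta^k\|))$. By (6) and (4), there is a constant $c_1>0$ with

$$\Delta_k\ge c_1\min\{h_k,d_k\}. \tag{11}$$

Take a small constant $c_0\le\min\{1/2,c_1/4\}$. Call iteration $k$ *fast* if $\Delta_k\ge c_0h_k$, and *slow* otherwise. A fast iteration has $\phi_k\ge\log(1+c_0)$, because $h$ is 1-Lipschitz. All iterations except the last end before time $L$. By Lemma 2, there are thus $O(N^*+\log L)$ fast iterations.

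In a slow iteration, (11) gives $1\le d_k\le(c_0/c_1)h_k\le h_k/4$. We have $H\ge h_k/2$ on $[t_k,t_{k+1}]$, and $\kappa=1/(4\sinh^2(H/2))$. Therefore

$$Y\le C(1+h_k)e^{-h_k/2}\le C(1+h_k)e^{-h_k/4}\rho^k.$$

Since $h_k\ge c_1/c_0$, the choice of $c_0$ makes $Y/\rho^k$ as small as we wish. Lemma 4 then shows that every slow iteration satisfies

$$\|\delta^k\|=O(\rho^k),\qquad \rho^{k+1}\le1.96\|\hat r^k\|\rho^k\le0.98\rho^k,\qquad d_{k+1}\ge d_k+0.02. \tag{12}$$

*Part (i).* By (11) and (12), a run of $a$ consecutive slow iterations advances the time by $\Omega(a^2)$. Consider the iterations whose time intervals lie in $[T_j,T_{j+1}]$. By Lemma 2, each fast one multiplies the remaining time $T_{j+1}-t$ by at most $1-c_0$. The slow run that follows $i$ fast iterations therefore advances the time by at most $(1-c_0)^i(T_{j+1}-T_j)$. Summing over $i\ge0$, we find $O(\sqrt{T_{j+1}-T_j})$ slow iterations in this interval.

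At most $N^*$ iterations lie in none of the intervals, and $\sum_j\sqrt{T_{j+1}-T_j}\le\sqrt{N^*L}$. Adding the fast iterations proves (i), since $\log L\le\sqrt L$.

*Part (ii).* Call iteration $k$ *exceptional* if $\|\delta^k\|\le\sqrt{\mu^k/\mu^0}=e^{-t_k/2}$. Such an iteration has $\Delta_k=\Omega(1+t_k)$, so there are $O(\log L)$ of them. To count the slow nonexceptional iterations we use the potential

$$\psi_k=\log\min\{h_k,d_k\}.$$

A slow nonexceptional iteration has $\eta^k\le\beta\|\delta^k\|^{1/2}$. By (2), Lemma 3 and (12), it has $\|\hat r^k\|=O(\sqrt{\rho^k})$. Using (12) again,

$$d_{k+1}\ge\max\{d_k+0.02,\ 1.5d_k-C\}\ge(1+c_2)d_k$$

for a constant $c_2\in(0,1]$. As $h_{k+1}\ge h_k/2\ge2d_k$, such an iteration satisfies

$$\psi_{k+1}\ge\psi_k+\log(1+c_2). \tag{13}$$

We claim that every iteration before the last satisfies

$$\psi_{k+1}\ge\psi_k-2\phi_k-C. \tag{14}$$

Let $a$ be the minimum of $h$ on $[t_k,t_{k+1}]$. Since $|(\log h)'|\le1/h$ almost everywhere, $h_{k+1}\ge a\ge h_ke^{-\phi_k}$. It therefore suffices to show that $d_{k+1}=\Omega(e^{-\phi_k}\min\{d_k,a\})$.

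Let $C_1$ be a large constant. If $a\le C_1(1+\phi_k)$, the required bound follows from $d_{k+1}\ge1$. Otherwise both $\kappa$ and $h\kappa$ are $O(e^{-a/2})$ on the interval, so

$$Y\le C(1+\phi_k)e^{-a/2}\le e^{-a/4}\le1/5.$$

Then (7) gives

$$d_{k+1}\ge\max\{1,\ \min\{d_k,a/4\}-C\}=\Omega(\min\{d_k,a\}).$$

This proves (14).

Finally, $\psi_{N-1}\le\log h_0+\Phi$ and $\psi_0\ge\log\min\{1,h_0\}\ge\log h_0-\log L$. Sum over $k\le N-2$, using (13) for the slow nonexceptional iterations and (14) for the others. The number of the former is then $O(\Phi+N^*+\log L)$, and Lemma 2 gives (ii).

*Parts (iii) and (iv).* The bound $\|\delta^k\|\le\sqrt2n/4$ of [7] gives $\theta^k=\Omega(1/\sqrt n)$, which proves (iii).

For (iv) we use the estimate of [12]; see also [11, Chapter 7]. It states that at all points of $\mathcal N(\beta)$ with $\mu\le\mu^0$, the predictor satisfies $\|d_x\|,\|d_s\|\le M\mu$, where $M$ depends on the program and on $\mu^0$. Thus $\|\delta^k\|\le M^2\mu^k$. All sufficiently late iterations are therefore exceptional and have $\eta^k=\beta$. For them (2) gives $\mu^{k+1}\le M^2(\mu^k)^2/\beta$. ∎

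## 4. Slow Convergence of Large Steps

We now show that the factor $\sqrt L$ in Theorem 1(i) is necessary.

**Theorem 2.** Let $0<\omega\le\beta\le1/4$ and $L\ge2$. There are two primal and dual nondegenerate programs with $n=O(\sqrt L)$, each with a starting point in $\mathcal N(\beta)$, on which every large-step algorithm has $N=\Omega(\sqrt L)$. Moreover:

(i) the central path of the first program is a straight line, so $N^*=1$;

(ii) the starting point of the second program lies on its central path, and $N^*=O(\log L)$.

By Theorem 1, the worst-case value of $N/N^*$ for a large-step algorithm is therefore $\Theta(\sqrt L)$. From the same starting points, the restrained algorithm needs $O(\log L)$ iterations on both programs.

The construction uses a matrix with widely separated singular values. The relevance of such scales on nearly straight parts of the central path is known from [1]. Here we couple the scales so that each corrector passes a fixed fraction of the centering error to the next one. The letters $p,q,g$ are reused with new meanings.

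**Proof.** *The programs.* Fix an integer $\ell\ge0$, and divide the coordinates of $\mathbf R^{2(\ell+2)}$ into pairs numbered $0,\dots,\ell+1$. For $0\le j\le\ell$, let $z_j$ equal $(\omega,\omega)$ on pair $j$, equal $\sqrt{1/2-\omega^2}\,(1,-1)$ on pair $j+1$, and vanish elsewhere. These vectors are orthonormal. For $i>k$ and $j\ge k$, the number $z_i^T(z_kz_j)$ vanishes, with the single exception

$$z_{k+1}^T(z_kz_k)=\chi:=\omega(1-2\omega^2).$$

Let $P=e^\perp\subset\mathbf R^3$ and

$$J=\frac1{\sqrt3}\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix}.$$

Then $Je=0$, and $J$ rotates $P$ through a right angle. A unit vector $a\in P$ has entries $\sqrt{2/3}\cos(\varphi+2\pi i/3)$, $i=1,2,3$. The product $a(Ja)$ then has entries $\frac13\sin(2\varphi+4\pi i/3)$, up to a common sign. So this product lies in $P$ and has norm $1/\sqrt6$.

In $\mathbf R^{6(\ell+2)}$ put $E_j=z_j\otimes P$ and $J_j=(z_jz_j^T)\otimes J$. Let $\Pi_j$ be the orthogonal projection onto $E_j$, and let $Q_k=\sum_{j>k}\Pi_j$. For $k<\ell$ and a unit vector $g\in E_k$, the preceding facts give

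$$Q_k\bigl(g\,(Q_kz)\bigr)=0\ \text{ for all }z,\qquad Q_k\bigl(g\,(J_kg)\bigr)\in E_{k+1},\qquad \bigl\|Q_k\bigl(g\,(J_kg)\bigr)\bigr\|=\frac\chi{\sqrt6}. \tag{15}$$

Put $\tau=\omega\chi/4$, and note that $\chi/4\le\sqrt\tau$. Let $\zeta>0$ be sufficiently small in terms of $\beta$ and $\omega$. Until $\zeta$ is fixed at the end of the proof, implied constants are independent of $\zeta$, $k$ and $\ell$. Vector error terms are measured in the Euclidean norm. Define

$$K=\sum_{j=0}^\ell\lambda_jJ_j,\qquad \lambda_0=\zeta^{-1},\qquad \lambda_{j+1}=\zeta^{-3}\tau^{-j}\lambda_j.$$

The matrix $K$ is skew-symmetric and $Ke=0$. Choose a unit vector $g_0\in E_0$. Let $\nu=0$ for the first program and $\nu=\zeta^2g_0$ for the second, and put $q=e/(e+\nu)$. The program is

$$\min\ q^Tu\quad\text{s.t.}\quad v-Ku=q,\quad u,v\ge0. \tag{16}$$

It is self-dual and has $n=12(\ell+2)$ variables. Its unique solution $u=0$, $v=q>0$ is primal and dual nondegenerate.

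We use points $x=(u,v)$, $s=(v,u)$. The central path has this form, and (1) preserves it, by uniqueness. We write

$$u=\mu(e+\nu+p),\qquad v=q+w,\qquad w=\mu K(\nu+p).$$

*The starting points.* In both cases $\mu^0=1$. For $\nu=0$ the central path is the line $u=\mu e$, $v=e$. We start at $u=e-\zeta^3J_0g_0$. Here $w=\zeta^2g_0$, $\mu=1$ and $\|r\|=O(\zeta^2)$.

For $\nu=\zeta^2g_0$, the same $u$ gives $v=e+O(\zeta^4)$ and $uv=e+O(\zeta^3)$. By Lemma 3, the central point with $\mu=1$ is within $O(\zeta^3)$ of this point, and we start at that central point.

In both cases the starting point has $w=\zeta^2g_0+O(\zeta^3)$ and $p=O(\zeta^2)$.

*The invariant.* At the $k$th iterate put $\epsilon_k=\|\Pi_kw\|$ and $\sigma_k=\mu^k\lambda_k$. With $C_0=192/(\omega^2\tau)$, we prove for $0\le k\le\ell$ that

$$\tfrac12\zeta^2\tau^k\le\epsilon_k\le2\zeta^2\tau^{k/2},\qquad \|w\|\le2\epsilon_k,\qquad \|p\|\le\zeta, \tag{17}$$

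$$\sigma_k\ge\frac1{2\zeta},\qquad \sigma_k\Bigl\|\sum_{j<k}\Pi_jw\Bigr\|\le C_0\zeta\epsilon_k. \tag{18}$$

These hold for $k=0$. Assume that they hold for some $k<\ell$, and write $g=\Pi_kw/\epsilon_k$, $\mu=\mu^k$ and $\mu^+=\mu^{k+1}$.

*The predictor.* Write $d_u=-u+\mu\xi$. Then (1) becomes

$$d_v=-D\xi,\qquad (D+\mu K)\xi=w,$$

where $D=\operatorname{diag}(\mu v/u)$ is within $O(\zeta)$ of the identity. The matrix $R=(\mathrm{Id}+\mu K)^{-1}$ has norm at most one, so $\|\xi-Rw\|=O(\zeta)\|\xi\|$.

On $E_j$ the matrix $R$ acts as $(\mathrm{Id}-\mu\lambda_jJ_j)/(1+\mu^2\lambda_j^2)$. The components of $w$ with $j<k$ contribute $O(\zeta\epsilon_k/\sigma_k)$ to $Rw$, by (18). So do those with $j>k$, since $\lambda_j\ge\zeta^{-3}\lambda_k$. As $w$ lies in the sum of the $E_j$, we obtain

$$\xi=\frac{\epsilon_k}{\sigma_k}\bigl(-J_kg+O(\zeta)\bigr).$$

The vector $\delta$ consists of two copies of $(e+\nu+p-\xi)(D\xi)$. Hence

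$$\|\delta\|=\sqrt2\,(\epsilon_k/\sigma_k)(1+O(\zeta)).$$

For any $\eta\in[\omega,3/4]$, (2) now gives $\theta=1-O(\zeta)$ and

$$\mu^+\lambda_k=\frac{\sqrt2\,\epsilon_k}\eta(1+O(\zeta))\in[\epsilon_k,\ 2\epsilon_k/\omega]. \tag{19}$$

The predicted point has

$$\hat p=p+\frac{\theta}{1-\theta}\xi=-\frac\eta{\sqrt2}J_kg+O(\zeta),\qquad \hat w=w+O(\zeta\epsilon_k). \tag{20}$$

From (17), (19) and the definition of $\lambda_{k+1}$,

$$\sigma_{k+1}\ge\frac1{2\zeta},\qquad \sigma_{k+1}\,\mu^+\lambda_k\le\frac{16\zeta}{\omega^2}. \tag{21}$$

*The corrector.* Since $q(e+\nu)=e$, the corrector equation is

$$(q+\hat w)p^++(e+\nu+\hat p)w^+=\hat p\hat w. \tag{22}$$

By (20), both coefficient vectors have entries in $[0.4,1.6]$. For $\zeta^3\le\tau$, (17) gives $\lambda_0\zeta^2\le2\lambda_k\epsilon_k$. Hence

$$\|\mu^+K\nu\|\le2\mu^+\lambda_k\epsilon_k=O(\epsilon_k^2).$$

Substitute $w^+=\mu^+Kp^++\mu^+K\nu$ in (22), and move the term containing $K\nu$ to the right. The right side then has norm at most $2\epsilon_k$. Divide by the square root of the product of the two coefficient vectors. The two terms on the left are now orthogonal, because $K$ is skew-symmetric. We obtain

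$$\|p^+\|\le10\epsilon_k,\qquad \|\mu^+Kp^+\|\le10\epsilon_k.$$

Consequently

$$\|Q_kp^+\|\le10\epsilon_k/\sigma_{k+1}=O(\zeta\epsilon_k),\qquad \|w^+-Q_kw^+\|\le12\mu^+\lambda_k\epsilon_k=O(\epsilon_k^2). \tag{23}$$

Now apply $Q_k$ to (22). By (20), (23) and the first identity in (15), applied to $J_kg$, the left side is $w^++O(\zeta\epsilon_k)$. On the right side use $w=\epsilon_kg+Q_kw+O(\zeta\epsilon_k)$ and the same identity. The result is

$$w^+=-\frac{\eta\epsilon_k}{\sqrt2}\,Q_k\bigl(g\,(J_kg)\bigr)+O(\zeta\epsilon_k).$$

By (15), the leading term lies in $E_{k+1}$ and has norm $\eta\chi\epsilon_k/\sqrt{12}$. For small $\zeta$ we therefore have $\|w^+\|\le2\epsilon_{k+1}$ and

$$\tau\le\epsilon_{k+1}/\epsilon_k\le\chi/4\le\sqrt\tau.$$

Also $\|p^+\|\le20\zeta^2\le\zeta$. This proves (17) for $k+1$. By (21) and (23),

$$\sigma_{k+1}\|w^+-Q_kw^+\|\le192\,\zeta\epsilon_k/\omega^2\le C_0\zeta\epsilon_{k+1}.$$

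Together with (21), this proves (18) for $k+1$ and completes the induction.

*The iteration counts.* Fix $\zeta$. By (17) and (19),

$$\mu^{k+1}\ge\epsilon_k/\lambda_k\ge e^{-C(k+1)^2}\qquad(k<\ell),$$

where $C$ is independent of $\ell$. Take the largest $\ell$ with $C\ell^2<L$. Then $n=O(\sqrt L)$ and $N\ge\ell+1\ge\sqrt{L/C}$.

The first program has $\kappa\equiv0$, so $N^*=1$. For the second, apply the implicit function theorem to $u(q+Ku)=\mu e$ at $u=0$. As $\mu\to0$, it gives $du/d\mu\to e+\nu$ and $dv/d\mu\to K\nu$. Hence

$$\kappa/\mu\to\sqrt2\,\|(e+\nu)(K\nu)\|<2\zeta.$$

By (4), $H(t)\ge1+t$ for all large $t$. By Lemma 1, $H(t)-t$ is nonincreasing, so the same inequality holds for all $t\ge0$. An ideal step from time $t$ therefore has length at least $\sqrt{2\beta}\,(1+t)$. This gives $N^*=O(\log L)$. ∎

## 5. Further Remarks

Theorem 2 is consistent with quadratic convergence on each fixed program. In (16) the quadratic phase is postponed while the centering error passes through the subspaces $E_0,\dots,E_\ell$, one per iteration. The dimension of our examples grows with $L$, and we make no claim that such behavior is common in practice.

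Since $\omega$ is arbitrary, merely using a smaller fixed fraction of the neighborhood does not remove the factor $\sqrt L$. A second corrector does remove it, at the cost of a third linear system per iteration. Indeed, by (10) and Lemma 3, the second corrector replaces $\rho$ by at most $\min\{\rho/2,\ 2.4\rho^2\}$. Then (13) holds in every slow iteration of a large-step algorithm, and the proof of Theorem 1(ii) applies. The restrained algorithm obtains the same bound with two linear systems.

Theorem 2 shows that the bound $O(N^*+\sqrt{N^*L})$ is sharp for $N^*=1$, which determines the worst-case ratio $N/N^*$. We have not determined the exact worst case when $N^*$ grows with $L$ but is $o(L)$.
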